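# Sampling Without Replacement Can Stall the SAGA M Step for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM-VRSO algorithm of Sidrow et al. fits a hidden Markov model (HMM) by running SVRG or SAGA inside each M step. As implemented, it rebuilds its gradient table at every M step and samples time indices without replacement. We show that for SAGA this combination can forfeit the benefit of variance reduction.

Suppose the M step minimizes a strongly convex average of $T$ smooth convex functions, with condition number $\kappa\ll T$. For step sizes that are small but let the iterates settle, one shuffled pass of SAGA ends near the point where the gradient is $1-1/e$ times its initial value, rather than near the minimizer.

For $3\le N\le\kappa$, we then construct $N$-state HMMs whose log-likelihood is exactly quadratic. On long enough series, two M steps remove 99% of the log-likelihood gap if they use SVRG, or SAGA with replacement. Shuffled SAGA with a bounded number of full passes needs $\Omega(\sqrt{N\kappa})$ M steps to remove 1%. This holds with or without the partial E step, and however the step size is chosen between M steps, up to the inverse smoothness constant. The bound is tight when $N=\kappa$. For scalar parameters it is tight up to a factor $\sqrt{\log\kappa}$ for every $N$.

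## 1 Introduction

Hidden Markov models describe a time series through an unobserved sequence of discrete states, and they are a standard tool in ecology, finance and signal processing (Zucchini et al., 2016). They are commonly fitted by the Baum-Welch algorithm (Baum et al., 1970), an instance of the EM algorithm (Dempster et al., 1977). When the M step has no closed form, each iteration contains an optimization problem with one term per observation.

Sidrow et al. (2023) solve this problem with SVRG (Johnson and Zhang, 2013) or SAGA (Defazio et al., 2014), and call the result EM-VRSO. Their convergence theorem covers SVRG with independent sampling. For SAGA they prove that stationary points of the likelihood are fixed points. Their implementation samples without replacement (their Section 4.4). In their experiments SAGA tended to need more epochs than SVRG, and in their simulations it did markedly better with ten passes per M step than with one. This raises the question of whether their SAGA variant can have a guarantee comparable to that of their SVRG variant.

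Earlier work suggests that shuffling is harmless. Ying et al. (2020) prove linear convergence of shuffled SAGA for small step sizes. They note that its gradient estimate is biased, but find it faster in simulations than SAGA with replacement. Shamir (2016) and Malinovsky et al. (2021) prove convergence of shuffled SVRG. For plain stochastic gradient descent on smooth convex problems, Liu (2026) shows that the guarantees for shuffling dominate those for independent sampling, although shuffling can be slower on particular instances (De Sa, 2020). All of these results concern a single objective function. In EM-VRSO the objective changes after every E step, and SAGA starts afresh.

In this paper we determine the cost of these restarts. We first locate the point at which a restarted, shuffled SAGA run ends. We then use its bias to build HMMs on which sampling without replacement multiplies the number of E steps by a power of the condition number. We know of no earlier separation of this kind for a variance-reduced M step.

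Section 2 fixes notation. Section 3 states the description of the M step, the lower bound and two upper bounds. Section 4 draws consequences for implementation, and Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2 Background

### 2.1 Hidden Markov Models

The hidden chain $X_1,\dots,X_T$ takes values in $\{1,\dots,N\}$ and has transition matrices $\Gamma_t$. Given $X_t=i$, the observation $Y_t$ has density $f_t^{(i)}$. The subscript $t$ allows for known covariates. The parameter is $\phi$, the data are $\mathbf y$, and
$$\mathcal L(\phi)=-T^{-1}\log p(\mathbf y;\phi).$$
We call $\mathcal L(\phi)-\inf\mathcal L$ the *gap* at $\phi$.

### 2.2 The Baum-Welch Algorithm

An E step at $\phi'$ defines
$$F_t(\phi\mid\phi')=-\mathbb E_{\phi'}\big[\log\Gamma_t^{(X_{t-1},X_t)}(\phi)+\log f_t^{(X_t)}(y_t;\phi)\mid\mathbf y\big],\qquad F=\frac1T\sum_{t=1}^TF_t,$$
where the initial distribution replaces $\Gamma_1$. The Baum-Welch update of $\phi'$ is the minimizer of $F(\cdot\mid\phi')$. We use the standard facts
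$$\nabla F(\phi'\mid\phi')=\nabla\mathcal L(\phi'),\qquad \mathcal L(\phi)-\mathcal L(\phi')\le F(\phi\mid\phi')-F(\phi'\mid\phi').\tag{1}$$

We call a model and data set *regular* if the following conditions hold.

1. The parameter ranges over a Euclidean space, and $\mathcal L$ is differentiable with compact sublevel sets.
2. For every $\phi'$, each $F_t(\cdot\mid\phi')$ is convex and $L$-smooth, and $F(\cdot\mid\phi')$ is $C$-strongly convex.
3. Each $\nabla F_t(\phi\mid\phi')$ is uniformly continuous in $(\phi,\phi')$.

These are the conditions that Theorem 1 of Sidrow et al. places on the model. We write $\kappa=L/C$.

### 2.3 Stochastic Optimization

Fix $\phi'$ and drop it from the notation. An *attempt* at the M step starts from $\phi^{(0)}=\phi'$ with the table $\tau_t=\nabla F_t(\phi^{(0)})$. For $m=0,\dots,M-1$ it picks an index $t_m$ and sets
$$\phi^{(m+1)}=\phi^{(m)}-\lambda v_m,\qquad v_m=\nabla F_{t_m}(\phi^{(m)})-\tau_{t_m}+\bar\tau_m,\tag{2}$$
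where $\bar\tau_m$ is the current average of the table. SVRG leaves the table unchanged. SAGA then overwrites $\tau_{t_m}$ with $\nabla F_{t_m}(\phi^{(m)})$.

Under *independent* sampling the $t_m$ are independent and uniform. Under *shuffled* sampling, each *pass* of $T$ steps follows a fresh uniform permutation.

EM-VRSO (version 1) accepts $\phi^{(M)}$ if the likelihood has not decreased, and then performs a new E step. Otherwise it makes another attempt from $\phi'$.

The option $P=\texttt{True}$ adds a *partial E step*. Before step $m$, the stored forward vector at $t_m$ is recomputed from the one at $t_m-1$, and the stored backward vector from the one at $t_m+1$. Both computations use $\phi^{(m)}$. The refreshed vectors supply the state probabilities in $F_{t_m}$. With $P=\texttt{False}$ these probabilities stay fixed.

Throughout, $c$ denotes a universal constant that may change from line to line.

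## 3 Limits of Shuffled SAGA for HMM Inference

### 3.1 Where the Stochastic M Step Ends

Let $g=\nabla F(\phi^{(0)})$. For $\omega\in[0,1]$, let $z(\omega)$ be the solution of
$$\nabla F(z)=\omega g.$$
Thus $z(1)$ is the starting point and $z(0)$ is the Baum-Welch update.

**Theorem 1.** *There is a universal $\varepsilon_0>0$ with the following property. Let each $F_t$ be convex and $L$-smooth, let $F$ be $C$-strongly convex, and let $P=\texttt{False}$. Suppose that*
$$\varepsilon:=\lambda L+\frac1{\lambda CT}\le\varepsilon_0 .$$
*Write $M=rT+m$ with integers $r\ge0$ and $1\le m\le T$. Then*
$$\mathbb E\|\phi^{(M)}-z(\omega)\|^2\le c\big(\varepsilon+e^{-\lambda Cm/2}\big)\frac{\|g\|^2}{C^2},$$
*where*

1. *$\omega=e^{-r}(1-e^{-m/T})$ for shuffled SAGA;*
2. *$\omega=0$ for shuffled SVRG, and for either method under independent sampling with $M\le T$.*

The step size $\lambda=(LCT)^{-1/2}$ gives $\varepsilon=2\sqrt{\kappa/T}$. Take this step size and $M=T$, and let $T\to\infty$ with $\kappa$ fixed. Three of the four combinations of method and sampling then solve the M step exactly. Shuffled SAGA removes only the fraction $1/e$ of the gradient, whatever the objective.

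The cause is double counting. In a first shuffled pass, the sampled table entry is always an initial one, while $\bar\tau_m$ already reflects the progress made. The iterate therefore runs to the minimizer early in the pass and is then pulled back.

Suppose $F$ is twice continuously differentiable in both arguments, and let $J$ be the Jacobian of the Baum-Welch map at a maximum of the likelihood. Differentiating $\nabla F(z\mid\phi)=\omega\nabla F(\phi\mid\phi)$ shows that the map $\phi\mapsto z(\omega)$ has Jacobian $\omega I+(1-\omega)J$ there. For $M=T$, an eigenvalue $\mu\in[0,1)$ of $J$ becomes
$$1-\frac{1-\mu}{e}\ \ge\ \max\{\mu^{1/e},\,1-1/e\}.$$
Near the maximum, this limiting iteration therefore needs at least $e$ times as many E steps as Baum-Welch.

### 3.2 A Lower Bound for the Full Algorithm

On a fixed objective, shrinking the gradient by the factor $1-1/e$ in each pass would still be fast. Within EM, however, an E step can restore the part of the gradient that the last M step removed.

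**Theorem 2.** *Let $R\ge1$ and $N\ge3$ be integers, let $\kappa\ge N$, and put $q=\lceil\sqrt{\kappa/N}\rceil$. There is a number $\ell_0=\ell_0(N,\kappa,R)$ with the following property. For every integer $\ell\ge1$ and every multiple $T\ge\kappa$ of $q\ell$, there are a regular $N$-state HMM and data set, with scalar parameter $\theta$ and $L/C=\kappa$, and a starting value $\theta_0$, such that:*

1. *$\mathcal L(\theta)=C\theta^2/2+\text{const}$, and each $-\log f_t^{(i)}(y_t;\cdot)$ is convex and $L$-smooth. The hidden state is redrawn uniformly every $\ell$ steps and is otherwise constant.*

2. *Two Baum-Welch iterations leave at most 1% of the initial gap. If $T\ge c^R\kappa$, then with probability at least $0.99$ so do two attempts of EM-VRSO with $P=\texttt{False}$, $M=T$ and $\lambda=(LCT)^{-1/2}$. These attempts may use SVRG with either sampling scheme, or SAGA with independent sampling.*

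3. *Run EM-VRSO with shuffled SAGA. Before each attempt, choose $\lambda\in(0,1/L]$ and $M\in\{T,2T,\dots,RT\}$ by any rule, which may use the model and the entire past. Take $P=\texttt{False}$, or either value of $P$ if $\ell\ge\ell_0\log T$. Then for every $K$,*
$$\mathbb P(\text{$K$ attempts remove more than 1\% of the initial gap})\le\frac{c^RK}{\sqrt{N\kappa}}.$$

Part 3 covers the three settings of $(P,M)$ that Sidrow et al. test. Three states already give a slowdown of order $\sqrt\kappa$. With $N=\kappa$, $\ell=1$, $P=\texttt{False}$ and $T$ proportional to $\kappa$, removing replacement from the sampler raises the number of evaluations of $\nabla F_t$ from $O(T)$ to $\Omega(T^2)$. The theorem also shows that M steps made of full passes need $\Omega(\log\kappa)$ passes to avoid an unbounded slowdown.

In the construction, the slope of $F(\cdot\mid\theta')$ drops to a small fraction of its value just beyond $\theta'$, and then stays positive over a much longer distance. An exact M step covers that distance. Shuffled SAGA is pulled back to the bend, and the next E step moves the bend slightly forward.

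### 3.3 Matching Upper Bounds

**Theorem 3.** *Consider a regular model.*

1. *Suppose $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\inf\mathcal L)$ everywhere, with $\mu>0$. Run SAGA with $P=\texttt{False}$, $M=T$ and $\lambda=1/(8LT)$ along any permutation. Then the attempt is accepted and multiplies the gap by at most $1-\mu/(8L)$.*

2. *Suppose the parameter is a scalar $\theta$ that enters only the emissions, and each $-\log f_t^{(i)}(y_t;\cdot)$ is convex and $L$-smooth. Let $a<\theta_0$, and suppose the Baum-Welch update of every point of $[a,\theta_0]$ is at most $a$. Let $\theta_1,\theta_2,\dots$ satisfy*
$$F'(\theta_{k+1}\mid\theta_k)\le\tfrac23F'(\theta_k\mid\theta_k)\tag{3}$$
*as long as $\theta_k>(a+\theta_0)/2$. Then $\theta_k\le(a+\theta_0)/2$ for some $k\le1+6\sqrt{N\kappa\log(1+\kappa)}$.*

The models of Theorem 2 have $\mu=C$. Among regular models with $\mu\ge C$, the worst-case number of attempts that optimally tuned, one-pass shuffled SAGA needs to halve the gap is therefore $\Theta(\kappa)$. This is also the guarantee for full-batch gradient descent.

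Since $1-1/e<2/3$, Theorem 1 shows that one shuffled pass of SAGA satisfies (3), and is accepted, with probability at least $1-c\kappa^2\varepsilon$. Our proof of Theorem 2 bounds from below the time needed to reach the midpoint of an interval satisfying the hypotheses of part 2. In this sense $\sqrt{N\kappa}$ is the correct order for scalar parameters and long series, up to a factor $\sqrt{\log\kappa}$.

## 4 Practical Considerations

### 4.1 Length of the M Step

The residual $\omega$ in Theorem 1 is largest at $M=T$, the choice that balances the costs of the E and M steps. There it is about $0.63$. It is about $0.10$ at $M=T/10$, provided $\lambda CM$ is still large, and below $10^{-4}$ at $M=10T$.

These values are consistent with the differences that Sidrow et al. report between SVRG, one-pass SAGA and ten-pass SAGA. Their step sizes and models lie outside the hypotheses of Theorem 1, however, and we have not repeated their experiments.

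### 4.2 Freezing the Table Average

The bias disappears if $\bar\tau_m$ in (2) is replaced by its value at the start of the current pass, as in the method of De and Goldstein (2016). The proof of Theorem 1 covers this variant, with $\omega=0$ and $e_m=0$. For $M\le T$ it coincides with SVRG with stored initial gradients, which costs no more than SAGA.

## 5 Discussion

Restarting the SAGA table and sampling without replacement both look like minor implementation choices. Together they damp the M step by a universal factor in the regime of Theorem 1. On the models of Theorem 2 they cause a polynomial slowdown.

Our lower bound is a worst-case result. The models are artificial and the constants are not optimized. The step size may change between attempts but is constant within one, so a line search that acts during a pass is not covered. Nor does the bound apply to incremental EM methods that keep one table throughout, such as that of Karimi et al. (2019). We do not know whether a vector parameter can produce a slowdown of order $\kappa$ with a bounded number of states.

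## Appendix A: Proof of Theorem 1

Put $\rho=1-1/T$. Theorems 1 and 2 both rest on the following identity, which holds for any indices and either value of $P$.

**Lemma 1.** *For SAGA, with $d_j=\phi^{(j)}-\phi^{(0)}$,*
$$\bar\tau_m=\rho^mg-\frac1{\lambda T}\Big(d_m-\frac1T\sum_{j<m}\rho^{m-1-j}d_j\Big).$$
*The weights $\rho^{m-1-j}/T$ sum to at most one.*

*Proof.* The overwritten entry changes by $v_m-\bar\tau_m$. Hence
$$\bar\tau_{m+1}=\rho\bar\tau_m+v_m/T=\rho\bar\tau_m-(d_{m+1}-d_m)/(\lambda T).$$
Iterate this relation and sum by parts. ∎

If $g=0$, no iterate moves. Otherwise we rescale so that $C=\|g\|=1$. Then $\varepsilon=\lambda L+1/(\lambda T)$, and strong convexity gives $\|z(\omega)-z(\omega')\|\le|\omega-\omega'|$. Smoothness and convexity give the standard bounds
$$\frac1T\sum_t\|\nabla F_t(x)-\nabla F_t(z)\|^2\le2L\big[F(x)-F(z)-\langle\nabla F(z),x-z\rangle\big],\tag{4}$$
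$$\frac1T\sum_t\|\nabla F_t(z(\omega))-\nabla F_t(\phi^{(0)})\|^2\le L\langle\omega g-g,\,z(\omega)-z(1)\rangle\le L.\tag{5}$$

Consider a shuffled pass that starts at step $n=rT$. Let $\tau_t$ be the table at that time, and let $x_m=\phi^{(n+m)}$. Put $\omega_m=\rho^n-\rho^{n+m}$ for SAGA and $\omega_m=0$ for SVRG. Let $z_m=z(\omega_m)$ and $a_m=\mathbb E\|x_m-z_m\|^2$.

**Lemma 2.** *Suppose $\varepsilon\le\varepsilon_0$ and*
$$\max_{j\le n}\mathbb E\|d_j\|^2\le16,\qquad\mathbb E\|\phi^{(n)}-z(0)\|^2\le4,\qquad\mathbb E\frac1T\sum_t\|\tau_t-\nabla F_t(\phi^{(0)})\|^2\le3L.\tag{6}$$
*Then $a_m\le4e^{-\lambda m/2}+c\varepsilon$ for $0\le m\le T$, and (6) holds at the start of the next pass.*

*Proof.* Define
$$H_t^m(x)=F_t(x)-\langle\tau_t-\bar\tau_n+\omega_mg,\,x\rangle,\qquad e_m=\bar\tau_{n+m}-\bar\tau_n+\omega_mg.$$
No index is repeated within the pass, so
$$x_{m+1}=x_m-\lambda\big(\nabla H_{t_m}^m(x_m)+e_m\big),$$
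where $t_m$ now denotes the $m$th index of the pass. The average $H^m$ of the $H_t^m$ is minimized at $z_m$. Put
$$b_m=\mathbb E[H^m(x_m)-H^m(z_m)]\ge a_m/2,\qquad s_m=\mathbb E\|\nabla H^m_{t_m}(x_m)\|^2.$$
Also put $\bar b_m=T^{-1}\sum_{j<m}b_j$ and $\bar s_m=T^{-1}\sum_{j<m}s_j$.

*Step 1: decoupling.* We adapt the swap coupling of Nagaraj et al. (2019). Choose a position $I$ of the pass uniformly and independently, and exchange the indices at positions $I$ and $m$. Let $x'_j$ be the resulting iterates. Given the earlier passes, the new permutation is uniform and independent of $I$. Hence $x'_m$ has the law of $x_m$, and $t_m$ is uniform and independent of $x'_m$.

If $I\ge m$, then $x'_m=x_m$. If $I<m$, the two runs agree up to $x_I$, and
$$\|x_{I+1}-x'_{I+1}\|=\lambda\|\nabla H^I_{t_I}(x_I)-\nabla H^I_{t_m}(x_I)\|.$$
At the steps strictly between $I$ and $m$, both runs use the same index and the same table entry. The map $x\mapsto x-\lambda\nabla F_t(x)$ is nonexpansive. By Lemma 1, the two table averages differ by at most $2/(\lambda T)$ times the largest distance so far between the runs. That distance therefore grows by a factor of at most $1+2/T$ per step.

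Given the history before step $I$, the indices $t_I$ and $t_m$ have the same law. Averaging over $I$ gives
$$\mathbb E\|x_m-x'_m\|^2\le4e^4\lambda^2\bar s_m.\tag{7}$$

*Step 2: one update.* The vectors $\nabla H_t^m(z_m)$ are the centered versions of $\nabla F_t(z_m)-\tau_t$. By (5) and (6), their expected mean square is at most $8L$. So (4) and (7) give
$$\mathbb E\|\nabla H^m_{t_m}(x'_m)\|^2\le4Lb_m+16L,\qquad s_m\le8Lb_m+32L+c\varepsilon^2\bar s_m.\tag{8}$$
Using convexity twice,
$$\langle\nabla H^m_{t_m}(x_m),x_m-z_m\rangle\ge H^m_{t_m}(x'_m)-H^m_{t_m}(z_m)-\|\nabla H^m_{t_m}(x'_m)\|\,\|x_m-x'_m\|.$$
By (7) and (8), the right side has expectation at least $b_m-c\lambda(Lb_m+L+\bar s_m)$. Therefore
$$\mathbb E\|x_m-z_m-\lambda\nabla H^m_{t_m}(x_m)\|^2\le a_m-2\lambda b_m+c\lambda^2(Lb_m+L+\bar s_m).$$

Assume inductively that $\mathbb E\|d_j\|^2\le16$ for $j\le n+m$. By Lemma 1, the remaining term $z_m-z_{m+1}-\lambda e_m$ has root mean square at most $17/T$. Apply
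$$\|u+v\|^2\le(1+\lambda/4)\|u\|^2+(1+4/\lambda)\|v\|^2$$
and $a_m\le2b_m$. For small $\varepsilon_0$ this yields
$$a_{m+1}\le a_m-\lambda b_m+c\lambda(\varepsilon+\lambda\bar s_m).\tag{9}$$

*Step 3: closing the induction.* Summing (9) gives $\bar b_{m+1}\le c(\varepsilon+\lambda\bar s_{m+1})$. Summing (8) then gives $\bar s_{m+1}\le cL+c\varepsilon\bar s_{m+1}$. Thus $\bar s_{m+1}\le cL$ and $\bar b_{m+1}\le c\varepsilon$, with constants independent of $m$ and $n$.

Now (9) reads $a_{m+1}\le(1-\lambda/2)a_m+c\lambda\varepsilon$, which gives the stated bound on $a_{m+1}$. In particular $a_{m+1}\le9$, so $\mathbb E\|d_{n+m+1}\|^2\le16$.

At the end of the pass, $a_T\le4e^{-1/(2\varepsilon)}+c\varepsilon\le1$. This gives the second bound in (6).

The SVRG table does not change. The new SAGA entries are $\nabla F_{t_m}(x_m)$. Compare them with $\nabla F_{t_m}(\phi^{(0)})$ through $x'_m$ and $z_m$, using (7), (4) and (5). The expected mean square difference is at most
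$$cL^2\lambda^2\bar s_T+8L\bar b_T+2L\le3L.\qquad∎$$

*Proof of Theorem 1.* The bounds (6) hold at $n=0$, so Lemma 2 applies to every pass. Moreover, $|\rho^j-e^{-j/T}|\le1/T\le\varepsilon^2$ for all $j$. This proves both shuffled cases.

Under independent sampling, take $n=0$ and $\omega_m=0$, and define $a_m$, $b_m$ and $\bar b_m$ as before. The direction $v_m$ is conditionally unbiased. By (4) and (5), the table at step $m$ satisfies
$$\mathbb E\frac1T\sum_t\|\tau_t-\nabla F_t(z(0))\|^2\le L+2L\bar b_m.$$
Hence $\mathbb E\|v_m\|^2\le4Lb_m+2L+4L\bar b_m$, and
$$a_{m+1}\le a_m-\lambda b_m+c\lambda\varepsilon(1+\bar b_m).$$
Summing gives $\bar b_m\le c\varepsilon$ for $m\le T$. So again $a_{m+1}\le(1-\lambda/2)a_m+c\lambda\varepsilon$, and the claim follows. ∎

## Appendix B: Proof of Theorem 2

### B.1 The Model

Set
$$\delta=\frac{4^{-R}}{200R},\qquad\sigma=\frac\delta{11},\qquad\Lambda=\frac{\kappa-1}2,\qquad w=\frac8{\sqrt{N\kappa}}.$$
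Note that $q/T\le q/\kappa\le w$. The scale $b$ below will be chosen large, depending only on $(N,\kappa,R)$.

Let $U$ and $W$ be independent, with densities proportional to $e^{-H_U}$ and $e^{-H_W}$, where $H_U(0)=H_W(0)=0$. The derivative $H_U'(x)$ is $\Lambda x$ clipped to $[-\sigma b,qb]$. The derivative $H_W'(x)$ is $\Lambda x$ clipped to $[-\sigma b,\sigma b]$. By dominated convergence, both laws tend to $\mathcal N(0,1/\Lambda)$ in total variation as $b\to\infty$.

Split the interval $\mathcal J=((1+5\sigma)b,(1+9\sigma)b]$ into $q$ equal intervals $(a_{s-1},a_s]$. Split each of these into $N-2$ cells of equal length $h$. For a given $s$, extend the top cell to $+\infty$ and add the cell $I_{s,1}=(-\infty,a_{s-1}]$. This gives a partition $I_{s,1},\dots,I_{s,N-1}$ of the line. Define
$$p_{s,i}(\theta)=\mathbb P(\theta+W\le a_s)\,\mathbb P(\theta+U\in I_{s,i})\quad(i<N),\qquad p_{s,N}(\theta)=\mathbb P(\theta+W>a_s).$$
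These $N$ probabilities sum to one. We call the states $2,\dots,N-1$ *braking* states.

Divide time into blocks of length $\ell$, whose types $s$ cycle through $1,\dots,q$. The hidden state is uniform at the start of each block, independent of the past, and constant within the block. In state $i$ and a block of type $s$, the observation has two independent coordinates, with laws $\mathcal N(\theta,\ell)$ and $\mathrm{Bernoulli}(p_{s,i}(\theta)^{1/\ell})$. The data are $y_t=(0,1)$ for all $t$.

Each block has likelihood proportional to $e^{-\theta^2/2}\sum_ip_{s,i}(\theta)=e^{-\theta^2/2}$. Its posterior state distribution at $\theta'$ is $p_{s,\cdot}(\theta')$. Hence $\mathcal L(\theta)=\theta^2/(2\ell)+\text{const}$, and at a time $t$ of type $s$,
$$\ell F_t'(\theta\mid\theta')=\theta-\psi_s(\theta\mid\theta'),\qquad\psi_s(\theta\mid\theta')=\sum_ip_{s,i}(\theta')(\log p_{s,i})'(\theta).\tag{10}$$
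Note that $\psi_s(\theta'\mid\theta')=0$.

Let $\bar\psi=q^{-1}\sum_s\psi_s$. Let $\pi_s(\theta')$ be the total probability of the braking states under $p_{s,\cdot}(\theta')$. Put
$$\mathcal J_0=[(1+6\sigma)b,(1+8\sigma)b],\qquad\theta_0=(1+8\sigma)b.$$

**Lemma 3.** *Each $-\log p_{s,i}$ is convex and $(\kappa-1)$-smooth, and its derivative is at most $2qb$ in absolute value. For large $b$, the following hold for all $\theta,\theta'$.*

1. *$-2\sigma b\le\psi_s\le(q\pi_s+2\sigma)b$ and $\sum_s\pi_s\le1+\sigma$.*
2. *If $\theta'\le(1+4\sigma)b$, then $\sum_s\pi_s\le\sigma$.*
3. *If $\theta'\in\mathcal J_0$ and $\theta\le\theta'-wb$, then $\bar\psi\ge(1-3\sigma)b$.*

*Proof.* For an interval $I$, the first two derivatives of $\log\mathbb P(\theta+U\in I)$ are
$$\mathbb E[H_U'(U)]\qquad\text{and}\qquad\operatorname{Var}[H_U'(U)]-\mathbb E[H_U''(U)],$$
both conditional on $\theta+U\in I$. The second derivative is at least $-\Lambda$. It is at most zero, because convolution preserves log-concavity (Prékopa, 1973). The same holds for $W$. This proves convexity and smoothness.

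The formula for the first derivative shows that every $(\log p_{s,i})'$ is at least $-2\sigma b$. It is at most $(q+\sigma)b$ for braking states. It is at most $\sigma b$ for the other two states, since $\mathbb P(\theta+U\in I_{s,1})$ decreases in $\theta$. This gives the bounds on $\psi_s$.

Let $\Phi(a)=\mathbb P(\theta'+U\le a)$. As $b\to\infty$, uniformly in $\theta'$,
$$\pi_s=\Phi(a_s)\big(1-\Phi(a_{s-1})\big)+o(1)=\Phi(a_s)-\Phi(a_{s-1})+o(1).$$
The first equality holds because $U$ and $W$ have the same limit law. The second holds because
$$\Phi(a_{s-1})\big(1-\Phi(a_s)\big)\le\mathbb P\big(|U|\ge(a_s-a_{s-1})/2\big)\to0.$$
Thus $\sum_s\pi_s=\mathbb P(\theta'+U\in\mathcal J)+o(1)$. This completes parts 1 and 2, and shows that $\sum_s\pi_s=1-o(1)$ on $\mathcal J_0$.

For part 3, regard $p_{s,\cdot}(\theta')$ as the law of the state selected by $(\theta'+W,\theta'+U)$. With probability $1-o(1)$ we have $|U|,|W|\le h$. If a braking state is then selected, its cell has left endpoint at least
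$$\min(\theta'+U,a_s)-h\ge\theta'-2h.$$
We have $h\le b/\sqrt{N\kappa}$ and $qb/\Lambda\le6b/\sqrt{N\kappa}$, so this endpoint is at least $\theta+qb/\Lambda$. Since $H_U'=qb$ beyond $qb/\Lambda$, such a state has $(\log p_{s,i})'(\theta)\ge(q-\sigma)b$. Hence $\psi_s\ge qb(\pi_s-o(1))-2\sigma b$. Averaging over $s$ proves part 3. ∎

By (10) and Lemma 3, $F_t'(\theta\mid\theta')$ is Lipschitz in both arguments, and the model is regular with $C=1/\ell$ and $L=\kappa/\ell$. This proves part 1 of Theorem 2.

### B.2 One Attempt of Shuffled SAGA

Multiply each $F_t$ by $\ell$ and divide $\lambda$ by $\ell$. The iterates are unchanged, and now $\lambda\le1/\kappa$.

Consider an attempt from $\theta'\in\mathcal J_0$. Put $x_m=(\theta'-\theta^{(m)})/\theta'$, and divide all gradients and table entries by $\theta'$. Then $x_0=0$, all initial table entries equal $1$, and
$$x_{m+1}=x_m+\lambda(\widehat G_m-\tau_{t_m}+\bar\tau_m),\qquad\widehat G_m=G_{t_m}(x_m)+e_m,\qquad G_t(x)=1-x-u_t(x).\tag{11}$$
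Here $u_t(x)=\psi_s(\theta'(1-x)\mid\theta')/\theta'$, where $s$ is the type of $t$. The term $e_m$ is the effect of the partial E step, and it vanishes if $P=\texttt{False}$. The entry $\tau_{t_m}$ is overwritten with $\widehat G_m$.

By Lemma 3, $u_t$ is nondecreasing and $(\kappa-1)$-Lipschitz, with $u_t(0)=0$. The numbers $B_t=\sup_x|u_t(x)|$ are at most $2q$, and
$$\frac1T\sum_tB_t\le2,\qquad\frac1T\sum_tB_t^2\le4q,\qquad\frac1T\sum_tG_t(w)\le1-\frac{1-3\sigma}{1+8\sigma}\le\delta.\tag{12}$$

**Lemma 4.** *There is an $\ell_0(N,\kappa,R)$ such that, if $P=\texttt{True}$ and $\ell\ge\ell_0\log T$, then $\max_m|e_m|\le\delta$ with probability at least $1-2R/T$.*

*Proof.* We first bound the iterates. Whatever state probabilities are used, $|\widehat G_m+x_m|\le3q$. Suppose $Y\ge3q$ bounds the iterate and the table in absolute value at the start of a pass. Indexing steps within that pass, (11) gives
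$$|x_{m+1}|\le(1-\lambda)|x_m|+\lambda\Big(3Y+\frac1T\sum_{j<m}|x_j|\Big).$$
By induction, $|x_m|\le3Y(1+1/T)^m\le9Y$. So $10Y$ serves for the next pass, and $|x_m|\le3q\cdot10^R$ throughout the attempt.

By induction on the updates, the stored forward vector at $t$ is an exact forward vector for a modified model. In that model, the emissions at $t-k+1,\dots,t$ use iterates of the attempt, and earlier emissions use $\theta'$. Here $k\ge0$, and the attempt has visited $t-k+1,\dots,t$ in that order, possibly with other visits in between. The analogous statement holds for backward vectors, with decreasing order.

Let $j=\lceil2\log_2T\rceil+1$. If $k>Rj$ for some vector, then some pass visits $j$ consecutive time indices in monotone order. This has probability at most $2RT/j!\le2R/T$.

Otherwise, every set of state probabilities used is an exact posterior for a model with at most $2Rj$ modified emissions. The Gaussian factors do not depend on the state. Each modified Bernoulli factor changes the logarithm of an unnormalized state probability by at most $2qb\cdot3q\,10^R\theta_0/\ell$. Hence $|e_m|\le c(N,\kappa,R)(\log T)/\ell$, which is at most $\delta$ for large $\ell_0$. ∎

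**Lemma 5.** *Let $S_j$ be the partial sums of a uniformly permuted list of $T$ numbers with mean zero and mean square at most $V$. For $\gamma>0$,*
$$\mathbb E\max_{0\le j\le T}(S_j-\gamma j)\le\frac V{2\gamma},\qquad\mathbb P\Big(\max_j|S_j|>2\gamma T\Big)\le\frac V{\gamma^2T}.$$

*Proof.* For exchangeable increments, the identity of Kac (1954) states that the expected maximum equals $\sum_{j=1}^Tj^{-1}\mathbb E(S_j-\gamma j)_+$. By Theorem 4 of Hoeffding (1963), the expectation of a convex function of $S_j$ does not decrease when we sample with replacement instead. So the expected maximum is at most that of a walk with independent increments of mean $-\gamma$ and variance at most $V$. Kingman (1962) bounds the latter by $V/(2\gamma)$. The second claim follows from Markov's inequality, applied to both signs. ∎

**Lemma 6.** *For any attempt from $\theta'\in\mathcal J_0$ allowed in part 3 of Theorem 2,*
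$$\mathbb E\min\{(x_M)_+,1\}\le c^Rw.$$

*Proof.* Clip $e_m$ to $[-\delta,\delta]$ in (11). By Lemma 4 this changes the run with probability at most $2R/T\le2Rw$, so we may assume $|e_m|\le\delta$. We may also assume $T\ge100R$, since otherwise $w\ge1/(100R)$ and the claim is trivial.

*Case 1: $\lambda T\le4w/\delta$.* As long as $|x_j|\le1$, (12) shows that the values $|\widehat G_j|$ sum to at most $5T$ per pass. Each of these values, and each initial table entry, enters the updates at most once as a new gradient and at most once as $\tau_{t_m}$. It also enters at most $RT$ table averages, with weight $1/T$.

The next iterate is therefore at most $\lambda(R+2)(5R+1)T\le18R^2\lambda T$ in absolute value. If this bound is at most $1$, it holds for $x_M$ by induction. In either event,
$$\min\{(x_M)_+,1\}\le18R^2\lambda T\le72R^2w/\delta.$$

*Case 2: $\lambda T>4w/\delta$.* Let $\nu$ be the first $m$ with $|x_m|>\delta\lambda T$, and let $\nu=\infty$ if there is none. By Lemma 1,
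$$|\bar\tau_m-\rho^m|\le2\delta\qquad(m<\nu).\tag{13}$$

*Step 1: the size of the table.* For a sequence $y$, put $\|y\|_r^2=T^{-1}\sum_{m<rT}y_m^2$. Suppose $rT<\nu$, and let $y_m=\widehat G_m+x_m$. By (12), $\|y\|_r\le4\sqrt{rq}$. Since
$$x_{m+1}=(1-\lambda)x_m+\lambda(y_m-\tau_{t_m}+\bar\tau_m),$$
Young's convolution inequality gives
$$\|x\|_r\le4\sqrt{rq}+\big(1+\|\widehat G\|_{r-1}\big)+2\sqrt r.$$
Here we used (13), and the fact that each pass reads exactly the entries written in the preceding pass. It follows that $\|\widehat G\|_r\le\|\widehat G\|_{r-1}+11\sqrt{Rq}$.

Hence, at the start $n<\nu$ of any pass, the table has root mean square at most $11R^{3/2}\sqrt q$. Let $\xi_t$ and $\xi'_t$ be the centered versions of $G_t(w)-\tau_t$ and $\tau_t$ at that time. They are determined before the pass is shuffled, and their mean squares are at most $V=169R^3q$.

*Step 2: comparison with reflected walks.* The function $G_t$ is nonincreasing. The map $x\mapsto x+\lambda G_t(x)$ is nondecreasing, because $\lambda\kappa\le1$. Therefore
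$$\min(x,0)+\lambda\le x+\lambda G_t(x)\le\max(x,w)+\lambda G_t(w).$$
Consider a step $m<\nu$ in the pass starting at $n$, and put $\omega_m=\rho^n-\rho^m$. Since $\rho^T\ge1/4$,
$$4^{-R}(m-n)/T\le\omega_m\le3/4.$$
Combining these bounds with (11), (12) and (13) gives
$$x_{m+1}-w\le(x_m-w)_++\lambda(\xi_{t_m}+6\delta-\omega_m),\tag{14}$$
$$-x_{m+1}\le(-x_m)_++\lambda(\xi'_{t_m}-1+5\delta+\omega_m)\le(-x_m)_++\lambda\xi'_{t_m}.\tag{15}$$

*Step 3: the event $\nu\le M$ is rare.* Suppose that in every pass starting before $\nu$, all partial sums of $\xi_{t_m}$ and of $\xi'_{t_m}$ are at most $\delta T/(8R)$ in absolute value. By Lemma 5, applied conditionally in each pass, this fails with probability at most $512R^3V/(\delta^2T)\le c^Rw$.

On this event, each of the two noise sequences sums to at most $\delta T/4$ over any interval of steps before $\nu$. The positive parts of $6\delta-\omega_m$ sum to at most
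$$6\delta R\,(6\delta4^RT+1)\le\delta T/4.$$
If $\nu\le M$, unrolling (14) and (15) would give
$$-\delta\lambda T/4\le x_\nu\le w+\delta\lambda T/2<\delta\lambda T.$$
This contradicts the definition of $\nu$. Thus $\mathbb P(\nu\le M)\le c^Rw$.

*Step 4: the last pass.* Suppose $\nu>M$, and let $n=M-T$. Over any final segment of the last pass, the average of $6\delta-\omega_m$ is at most $6\delta-4^{-R}/3\le-\delta$. Let $S_j$ be the sum of $\xi_{t_m}$ over the last $j$ steps.

Unroll (14) back to step $n$. The term that reaches step $n$ is at most $(x_n-w)_++\lambda(S_T-\delta T)\le0$, since $S_T=0$ and $x_n\le\delta\lambda T$. Hence
$$x_M\le w+\lambda\max_{0\le j\le T}(S_j-\delta j).$$
The reverse of a uniform permutation is uniform. Apply Lemma 5 conditionally on the earlier passes, on the event $\nu>n$. This gives
$$\mathbb E[(x_M)_+;\ \nu>M]\le w+\frac{V}{2\delta\kappa}\le c^Rw.$$
Together with Step 3, this proves the lemma. ∎

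### B.3 Completing the Proof

*Proof of part 3.* Accepted values of $|\theta|$ never increase. So the current parameter stays in $\mathcal J_0$ until it first falls below the midpoint $(1+7\sigma)b$. Until then, the remaining fraction of the gap is at least
$$\Big(\frac{1+7\sigma}{1+8\sigma}\Big)^2>0.99.$$

Each of these attempts lowers the parameter by at most $\theta_0(x_M)_+$. To pass the midpoint, their values of $\min\{(x_M)_+,1\}$ must therefore sum to at least $\sigma b/\theta_0\ge\sigma/2$. Lemma 6 bounds each term in conditional expectation, whatever rule selects the tuning parameters. By Markov's inequality, the midpoint is passed within $K$ attempts with probability at most $2Kc^Rw/\sigma$. After enlarging $c$, this is at most $c^RK/\sqrt{N\kappa}$. ∎

*Proof of part 2.* By (10), the Baum-Welch update of $\theta'$ solves $\theta=\bar\psi(\theta\mid\theta')$. By Lemma 3, it always lies in $[-2\sigma b,(1+3\sigma)b]$, and so below $\mathcal J_0$. If $\theta'\le(1+4\sigma)b$, it lies in $[-2\sigma b,3\sigma b]$. Two exact iterations therefore leave at most the fraction $9\sigma^2<0.01$ of the gap.

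For the stochastic variants, apply part 2 of Theorem 1 with $\|g\|/C=|\theta'|\le2b$ and $\varepsilon=2\sqrt{\kappa/T}$. If $T\ge c\kappa/\sigma^4$, each attempt lands within $\sigma b$ of the Baum-Welch update with probability at least $0.995$.

Suppose both attempts do so. The first is then accepted, and its output is at most $(1+4\sigma)b$. The second proposes a value with $|\theta|\le4\sigma b$, which is rejected only if the current value is better still. At most the fraction $16\sigma^2<0.01$ of the gap remains. ∎

## Appendix C: Proof of Theorem 3

*Proof of part 1.* Let $d=\max_{m\le T}\|\phi^{(m)}-\phi^{(0)}\|$. During the first pass, $\|v_m-g\|\le2Ld$. Hence $d\le\lambda T\|g\|+d/4$, which gives
$$d\le\tfrac43\lambda T\|g\|,\qquad\|\phi^{(T)}-\phi^{(0)}+\lambda Tg\|\le\tfrac13\lambda T\|g\|.$$
By (1) and smoothness,
$$\mathcal L(\phi^{(T)})-\mathcal L(\phi^{(0)})\le-\tfrac23\lambda T\|g\|^2+\tfrac L2d^2\le-\frac{5\|g\|^2}{72L}.$$
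The assumed lower bound on $\|g\|^2$ finishes the proof. ∎

*Proof of part 2.* Let $D=\theta_0-a$, and suppose that $\theta_0,\dots,\theta_K$ all exceed the midpoint. If $\theta_k\le\theta_0$, the hypothesis on Baum-Welch gives $F'(a\mid\theta_k)\ge0$, and so
$$g_k:=F'(\theta_k\mid\theta_k)\ge CD/2.$$
By (3) and induction, the steps $w_k=\theta_k-\theta_{k+1}$ are positive for $k<K$. Their sum is at most $D/2$.

Write $h_{t,i}=-\log f_t^{(i)}(y_t;\cdot)$, and define
$$u_{t,i,k}=CD+h_{t,i}'(\theta_k)-h_{t,i}'(a)\in[CD,(C+L)D],\qquad d_{t,i,k}=u_{t,i,k}-u_{t,i,k+1}\in[0,Lw_k].$$
Let $\langle\cdot\rangle_k$ denote the average over $(t,i)$ with weights $\mathbb P_{\theta_k}(X_t=i\mid\mathbf y)/T$. Then $\langle d\rangle_k\ge g_k/3$ by (3), and $\langle u\rangle_k\le CD+g_k\le3g_k$. The Cauchy-Schwarz inequality and the bound $1-x\le\log(1/x)$ give
$$\frac{CD}{54}\le\frac{\langle d\rangle_k^2}{\langle u\rangle_k}\le\Big\langle\frac{d^2}u\Big\rangle_k\le\frac{Lw_k}T\sum_{t,i}\log\frac{u_{t,i,k}}{u_{t,i,k+1}}.$$
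Divide by $w_k$ and sum over $k<K$. The logarithms telescope, so
$$\sum_{k<K}\frac D{w_k}\le54N\kappa\log(1+\kappa).$$
A second application of Cauchy-Schwarz gives
$$K^2\le\Big(\sum_{k<K}\frac{w_k}D\Big)\Big(\sum_{k<K}\frac D{w_k}\Big)\le27N\kappa\log(1+\kappa),$$
which proves the claim. ∎
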